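\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\renewcommand{\labelenumi}{\textup{(\roman{enumi})}}
\newcommand{\R}{\mathbb R}
\newcommand{\al}{\alpha}
\newcommand{\de}{\delta}
\newcommand{\la}{\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\bp}{\bar p}
\newcommand{\ang}[1]{\langle #1\rangle}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\sr}{sr}
\DeclareMathOperator{\slo}{sl}
\DeclareMathOperator{\cd}{cd}
\newcommand{\SR}{\mathrm{SR}}

\title{When local conditions characterize uniform subregularity:\\ a dichotomy}
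\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Slope and coderivative conditions are sufficient for uniform metric subregularity of a parametric inclusion, but in general not necessary. We determine the closed sets for which they are necessary for all smooth systems over the set. The answer is subsmoothness for Clarke coderivatives and super-regularity for Fr\'echet coderivatives, in any Banach space, and asymptotic convexity for the slope of the residual, in Hilbert spaces. For semialgebraic sets we obtain a dichotomy. If the set is super-regular, the Fr\'echet coderivative condition gives the exact modulus, and deciding uniform subregularity of polynomial systems is $\forall\R$-complete. For every other set the problem is $\Pi_2^p$-hard, so no universally quantified condition computable in polynomial time characterizes subregularity unless $\mathrm{NP}\subset\forall\R$. We also treat generalized equations, and prove that deciding the Aubin property of an implicit multifunction is $\forall\exists\R$-complete.
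\end{abstract}

\section{Introduction}\label{S1}

Constraint systems, variational inequalities and optimality conditions depending on a parameter can all be written as $0\in F(p,x)$. Here $F:P\times X\rightrightarrows Y$, $X$ and $Y$ are Banach spaces, and $P$ is a metric space with a reference point $\bp$. We place the reference solution at the origin and write
\[
F_p:=F(p,\cdot),\qquad S(p):=F_p^{-1}(0),\qquad f_p(x):=d(0,F(p,x)).
\]
Thus $S$ is the \emph{implicit multifunction} and $f_p$ is the \emph{residual}. The stability theory of such inclusions rests on the following property, also called \emph{Robinson stability}; cf.\ \cite{CK,GM,Iof}.

\begin{definition}\label{D1.1}
Let $\al>0$. The mapping $F$ is \emph{$\al$-subregular in $x$ uniformly in $p$} if there is a $\de>0$ such that
\[
\al\, d(x,S(p))\le f_p(x)\quad\text{whenever}\quad \max\{d(p,\bp),\|x\|,f_p(x)\}<\de .
\]
The \emph{modulus} $\sr F$ is the supremum of such $\al$, and $0$ if there are none. We call $F$ \emph{uniformly subregular} if $\sr F>0$.
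\end{definition}

When $P$ is a singleton, this is ordinary metric subregularity. Since the definition involves the distance to an unknown set, the property is usually established through local conditions at points outside $S(p)$. Cuong and Kruger \cite{CK} arranged these conditions in a hierarchy leading from slopes to coderivatives. The relevant constants are as follows; see Section~\ref{S2} for the notation.

\begin{definition}\label{D1.2}
The \emph{slope constant} of $F$ is
\[
\slo F:=\liminf_{(p,x)\to(\bp,0),\ f_p(x)>0}|\nabla f_p|(x).
\]
Let $N$ be the Fr\'echet or the Clarke normal cone. The \emph{coderivative constant} $\cd_NF$ is the limit, as $\de\downarrow0$, of the infimum of $\|x^*\|$ subject to
\begin{gather*}
\max\{d(p,\bp),\|x\|,\|y\|\}<\de,\qquad x\notin S(p),\qquad y\in F(p,x),\\
\|y^*\|=1,\qquad \ang{y^*,y}>(1-\de)\|y\|,\qquad \|v^*-y^*\|<\de,\qquad x^*\in D_N^*F_p(x,y)(v^*).
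\end{gather*}
\end{definition}

In appropriate spaces these constants are lower bounds for $\sr F$. The converse is the difficult part of the theory. The local necessary conditions in \cite{CK} require convex graphs, and it is stressed there that otherwise the sufficient conditions may be far from necessary. Some nonconvex cases are understood. Zheng and Ng \cite{ZN} gave dual characterizations of subregularity under a subsmoothness assumption, and Li, Meng and Yang \cite{LMY} proved that the outer limiting subdifferential gives the exact error bound modulus of a lower-$C^1$ function. For complementarity and other disjunctive systems, increasingly refined sufficient conditions have been developed \cite{GK,GM,BYZ}.

Two questions arise. Where exactly do the local conditions stop being necessary? Beyond that point, can better conditions of the same kind close the gap? We study both by fixing the nonsmooth ingredient of the problem and letting the smooth data vary.

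Call $g:P\times X\to Y$ \emph{smooth} if each $g(p,\cdot)$ is $C^1$ and, as $(p,x)\to(\bp,0)$,
\begin{equation}\label{smooth}
g(p,x)\to0,\qquad \|\nabla_xg(p,x)\|=O(1),\qquad \|\nabla_xg(p,x)-\nabla_xg(p,0)\|\to0 .
\end{equation}
This holds, in particular, if $g(\bp,0)=0$ and $g$, $\nabla_xg$ are continuous.

\begin{definition}\label{D1.3}
Let $\Omega$ be a closed subset of a Banach space $Z$ with $0\in\Omega$. A \emph{system over $\Omega$} is a mapping
\[
F(p,x)=g(p,x)-\Lambda,\qquad \Lambda:=\Omega^k\times\R_-^l\times\{0\}^{l'},
\]
where $k,l,l'\ge0$ and $g:P\times X\to Z^k\times\R^{l+l'}$ is smooth. We identify it with the constraints $g(p,x)\in\Lambda$.
\end{definition}

\begin{definition}\label{D1.4}
The set $\Omega$ is (at the origin)
\begin{enumerate}
\item \emph{asymptotically convex} if for each $\eps>0$ there is a $\de>0$ such that $d(z,\Omega)\le\eps\|b-a\|$ for all $a,b\in\Omega\cap B_\de$ and $z\in[a,b]$;
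\item \emph{$N$-regular} if for each $\eps>0$ there is a $\de>0$ such that $\ang{v,b-a}\le\eps\|v\|\|b-a\|$ for all $a,b\in\Omega\cap B_\de$ and $v\in N_\Omega(a)$.
\end{enumerate}
\end{definition}

With Fr\'echet normals, (ii) is the \emph{super-regularity} of Lewis, Luke and Malick \cite{LLM}. With Clarke normals it is the \emph{subsmoothness} of Aussel, Daniilidis and Thibault \cite{ADT}; cf.\ \cite{DLT}. Property (i) is a local smallness condition on the convexity defect studied in \cite{ALS}.

Our main results are the following.
\begin{enumerate}
\item If $Z$ is Hilbert, the slope condition is necessary for uniform subregularity of all systems over $\Omega$ if and only if $\Omega$ is asymptotically convex (Theorem~\ref{T3.1}).
\item In any Banach space, the Fr\'echet coderivative condition is necessary for all systems over $\Omega$ if and only if $\Omega$ is super-regular, and the Clarke one if and only if $\Omega$ is subsmooth (Theorem~\ref{T4.2}).
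\item Let $\Omega$ be semialgebraic. If it is super-regular, deciding uniform subregularity of polynomial systems over $\Omega$ is complete for the universal theory of the reals. Otherwise the problem is hard for the second level of the polynomial hierarchy, even without parameters (Theorem~\ref{T5.4}).
\end{enumerate}
Results (i) and (ii) answer the first question. Result (iii) answers the second for semialgebraic sets, under the assumption $\mathrm{NP}\not\subset\forall\R$: either the Fr\'echet coderivative condition of \cite{CK} is already exact, or no condition of the same logical form is (Corollary~\ref{C5.5}).

The `if' parts of (i) and (ii) extend familiar convex and subsmooth arguments. The main contributions are the `only if' parts and (iii), which have to cover every set outside the respective class. Classifying a decision problem by a fixed constraint relation goes back to Schaefer \cite{Sch}. Complexity questions for error bounds of linear inequalities are raised in \cite{WTY}.

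Section~\ref{S2} collects the tools. Sections~\ref{S3} and~\ref{S4} deal with slopes and coderivatives, respectively, and Section~\ref{S5} with the dichotomy. Section~\ref{S6} concerns generalized equations and the Aubin property of $S$.

\section{Preliminaries}\label{S2}

We write $B_\de$ for the open ball of radius $\de$ about the origin and $t_+:=\max\{t,0\}$, and put $\inf\emptyset:=+\infty$. Unless stated otherwise, products (including $Z^k\times\R^{l+l'}$) carry the maximum norm and their duals the sum norm. For nonnegative functions, $\varphi\asymp\psi$ means that each is bounded by a constant multiple of the other near the origin. The slope of a function $f$ is
\[
|\nabla f|(x):=\limsup_{u\to x,\ u\ne x}\frac{(f(x)-f(u))_+}{\|u-x\|}.
\]

The symbol $N$ stands for the Fr\'echet normal cone $N^F$ or the Clarke normal cone $N^C$, and $x^*\in D_N^*G(x,y)(v^*)$ means $(x^*,-v^*)\in N_{\gph G}(x,y)$. Both cones respect products and $C^1$ changes of variables. Hence, if $F(p,x)=g(p,x)+G(x)$ and $A:=\nabla_xg(p,x)$, then
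\begin{equation}\label{sum}
D_N^*F_p(x,y)(v^*)=A^*v^*+D_N^*G(x,y-g(p,x))(v^*).
\end{equation}
For a system over $\Omega$ we have $G\equiv-\Lambda$. The set \eqref{sum} is then $\{A^*v^*\}$ if $v^*\in N_\Lambda(g(p,x)-y)$, and is empty otherwise.

The sufficient conditions we need are known.

\begin{lemma}\label{L2.1}
\begin{enumerate}
\item For every system over $\Omega$, $\slo F\le\sr F$.
\item Let all the sets $\gph F_p$ be closed. Then $\cd_{N^C}F\le\sr F$. If $X$ and $Y$ are Asplund, also $\cd_{N^F}F\le\sr F$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (ii) is the coderivative condition in \cite[Section~4.1]{CK}. For (i) (cf.\ \cite{AC,Iof}), let $0<\al<\slo F$. The Ekeland variational principle gives a $u$ with $\al\|u-x\|\le f_p(x)$ and $|\nabla f_p|(u)\le\al$. As $(p,x)\to(\bp,0)$, we have $f_p(x)\to0$ and so $u\to0$. Thus eventually $f_p(u)=0$.
\end{proof}

One simple family will detect every failure of necessity. A \emph{test system} has $P=\{0,1,\frac12,\frac13,\dots\}$, $\bp=0$ and $X=\R$, and for $p=1/j$ reads
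\begin{equation}\label{test}
c_j+xe_j\in\Omega,\qquad \theta x=0 .
\end{equation}
Here $\theta>0$, $\Omega\ni c_j\to0$, and $(e_j)$ is bounded in $Z$. For $p=0$, both $c_j$ and $e_j$ are replaced by $0$. Conditions \eqref{smooth} hold, $S(p)=\{0\}$ and $f_p(x)\ge\theta|x|$. Therefore \emph{every test system is uniformly subregular}.

We also need some complexity theory, in the Turing model with polynomial-time many-one reductions. The classes $\forall\R$ and $\forall\exists\R$ consist of the problems reducible to deciding sentences over the ordered field $\R$ with the indicated quantifier blocks. Polynomials are lists of monomials with exponents in unary. A real algebraic coefficient is coded by an integer polynomial and an isolating interval, and enters a formula as an additional universally quantified variable subject to these constraints.

\begin{lemma}\label{L2.2}
\begin{enumerate}
\item Deciding $\forall\xi\in\{0,1\}^{n}\ \exists\zeta\in\{0,1\}^{n'}\ \Phi(\xi,\zeta)$, with $\Phi$ in conjunctive normal form, is $\Pi_2^p$-complete \cite{Sto,Wra}.
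\item Deciding whether an integer polynomial of degree at most $9$ is nonpositive on $\R^n$ is $\forall\R$-complete \cite[Proposition~2.6]{SS}.
\item Deciding $\forall a\in[-1,1]^n\ \exists b\in[-1,1]^{n'}\ \Phi(a,b)$, with $\Phi$ built from strict polynomial inequalities by $\wedge$ and $\vee$, is $\forall\exists\R$-complete \cite[Theorem~3]{DC}, \cite[Theorem~1.1]{SS}.
\item Given a universal (respectively, $\forall\exists$) formula $\Psi(\eps)$, deciding whether it holds for all small $\eps>0$ is in $\forall\R$ (respectively, $\forall\exists\R$) \cite[Section~9]{BC}.
\end{enumerate}
\end{lemma}

We recall the reason for (iv). By effective quantifier elimination \cite[Theorem~14.16]{BPR}, the truth value of $\Psi$ is constant on $]0,2^{-2^M}]$, with $M$ polynomial in the length of $\Psi$. The right endpoint is obtained from $\frac12$ by $M$ squarings.

\section{Exactness of the Slope Condition}\label{S3}

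\begin{theorem}\label{T3.1}
Let $Z$ be a Hilbert space. The following are equivalent:
\begin{enumerate}
\item $\Omega$ is asymptotically convex;
\item $\slo F=\sr F$ for every system over $\Omega$;
\item $\slo F>0$ for every uniformly subregular system over $\Omega$.
\end{enumerate}
If they fail, there is a test system whose residuals $f_{1/j}$ have local minimizers $x_j\to0$ that are not solutions.
\end{theorem}

\begin{proof}
(i) $\Rightarrow$ (ii). In view of Lemma~\ref{L2.1}, we fix $0<\al<\sr F$ and prove $\slo F\ge\al$. Consider a sequence $(p,x)\to(\bp,0)$ with $r:=f_p(x)>0$; the index is suppressed. Eventually there is an $x'\in S(p)$ such that $u:=x'-x$ satisfies $\|u\|\le r/\al$. By \eqref{smooth},
\begin{equation}\label{lin}
g(p,x')-g(p,x)=\nabla_xg(p,x)u+o(r).
\end{equation}
The function $f_p$ is the maximum of the residuals of the individual constraints. It suffices to show that each of those equal to $r$ at $x$ has upper Dini derivative at most $-r+o(r)$ in the direction $u$. For the scalar constraints this follows at once from \eqref{lin}.

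For a constraint $g_i\in\Omega$, put $w:=g_i(p,x)$ and $b:=g_i(p,x')\in\Omega$. Then $d(w,\Omega)=r$ and $\|b-w\|\le Mr$, with $M$ independent of the index. By (i), there are numbers $\omega\in{]0,1]}$ tending to $0$ such that, eventually, $[z,b]$ lies within distance $\omega r$ of $\Omega$ for every $z\in\Omega$ with $\|z-w\|\le2r$.

Take any $z\in\Omega$ with $\rho:=\|w-z\|\le(1+\omega)r$, and set $v:=(w-z)/\rho$. For every $h\in Z$,
\begin{equation}\label{norm}
\|\rho v+h\|\le\rho+\ang{v,h}+\|h\|^2/(2\rho).
\end{equation}
Applying this with $h=-\sqrt\omega\,(b-z)$, we get
\[
r\le\|w-z-\sqrt\omega\,(b-z)\|+\omega r\le r+2\omega r-\sqrt\omega\,\ang{v,b-z}+\omega(M+2)^2r/2 .
\]
Thus $\ang{v,b-z}\le\omega'r$, where $\omega':=\sqrt\omega\,(2+(M+2)^2/2)$, and so $\ang{v,b-w}\le-(1-\omega')r$. Now apply \eqref{norm} with $h=\la(b-w)$, $\la>0$, and let $\rho$ tend to $r$:
\[
d(w+\la(b-w),\Omega)\le r-\la(1-\omega')r+\la^2M^2r/2 .
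\]
Since $\omega'\to0$, this and \eqref{lin} give the required bound on the Dini derivative.

(ii) $\Rightarrow$ (iii) is obvious.

(iii) $\Rightarrow$ (i). If (i) fails, there are $\theta>0$ and $a_j,b_j\in\Omega$ tending to $0$ such that $\ell_j:=\|b_j-a_j\|>0$ and, with $e_j:=(b_j-a_j)/\ell_j$,
\[
d(a_j+s_je_j,\Omega)\ge2\theta\ell_j\quad\text{for some }s_j\in{]0,\ell_j[}.
\]
For the test system \eqref{test} with $c_j:=a_j$, we have
\[
f_{1/j}(s_j)\ge2\theta\ell_j,\qquad f_{1/j}(\ell_j)=\theta\ell_j,\qquad f_{1/j}(2\ell_j)\ge2\theta\ell_j .
\]
The minimum of $f_{1/j}$ on $[s_j,2\ell_j]$ is therefore attained at an interior point $x_j$, and it is positive. Hence $\slo F=0$.
\end{proof}

\begin{remark}
With $k=0$ and no parameter, the equality $\slo F=\sr F$ corresponds to the finite max-function case of the lower-$C^1$ formula in \cite{LMY}. The theorem leaves no intermediate behaviour: over a given set, the slope constant is either always equal to the modulus or zero for some uniformly subregular system.
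\end{remark}

\section{Exactness of the Dual Conditions}\label{S4}

In this section the spaces are arbitrary Banach spaces, and $N$ is either $N^F$ or $N^C$. We first prove necessity, in a form that also covers generalized equations.

\begin{proposition}\label{P4.1}
Let $F(p,x)=g(p,x)+G(x)$, where $g$ is smooth and $\gph G$ is closed, contains the origin and is $N$-regular. Then $\cd_NF\ge\sr F$.
\end{proposition}

\begin{proof}
Let $0<\al<\sr F$. Consider a sequence of tuples $(p,x,y,y^*,v^*,x^*)$ as in Definition~\ref{D1.2} with $\de\to0$. We must show that $\liminf\|x^*\|\ge\al$, and may assume that $x^*$ is bounded. Put $r:=\|y\|>0$ and $A:=\nabla_xg(p,x)$. Eventually there is an $x'\in S(p)$ with $\|x'-x\|\le r/\al$. The points
\[
a:=(x,\,y-g(p,x)),\qquad b:=(x',\,-g(p,x'))
\]
belong to $\gph G$, tend to $0$, and satisfy $\|b-a\|=O(r)$. By \eqref{sum}, $(x^*-A^*v^*,-v^*)\in N_{\gph G}(a)$, and these normals are bounded. Hence $N$-regularity gives
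\[
\ang{x^*-A^*v^*,x'-x}+\ang{v^*,\,y+g(p,x')-g(p,x)}\le o(r).
\]
We have $g(p,x')-g(p,x)=A(x'-x)+o(r)$ and $\ang{v^*,y}=r+o(r)$. Therefore $r\le\|x^*\|r/\al+o(r)$.
\end{proof}

\begin{theorem}\label{T4.2}
The following are equivalent:
\begin{enumerate}
\item $\Omega$ is $N$-regular;
\item $\cd_NF\ge\sr F$ for every system over $\Omega$;
\item $\cd_NF>0$ for every uniformly subregular system over $\Omega$.
\end{enumerate}
In particular, $\cd_{N^C}F=\sr F$ for all systems over $\Omega$ if and only if $\Omega$ is subsmooth. If $Z$ is Asplund, then $\cd_{N^F}F=\sr F$ for all systems over $\Omega$ with $X$ Asplund if and only if $\Omega$ is super-regular.
\end{theorem}

\begin{proof}
Convex sets and finite products of $N$-regular sets are $N$-regular. So (i) $\Rightarrow$ (ii) follows from Proposition~\ref{P4.1} with $G\equiv-\Lambda$. The implication (ii) $\Rightarrow$ (iii) is obvious.

Suppose (i) fails. There are $\theta>0$, points $a_j,b_j\in\Omega$ tending to $0$, and unit normals $v_j\in N_\Omega(a_j)$ such that
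\[
\ang{v_j,b_j-a_j}>2\theta\ell_j,\qquad \ell_j:=\|b_j-a_j\|.
\]
By the Bishop--Phelps theorem, there are unit vectors $\hat v_j\in Z^*$ and $n_j\in Z$ with $\ang{\hat v_j,n_j}=1$ and $\|\hat v_j-v_j\|\to0$. Put
\[
c_j:=b_j,\qquad e_j:=\frac{a_j-b_j}{\ell_j}+\theta n_j,\qquad \kappa_j:=-\ang{v_j,e_j}>\theta,
\]
and consider the test system \eqref{test} at $p=1/j$ and $x=\ell_j\notin S(p)$. There $g(p,x)=(a_j+\theta\ell_jn_j,\theta\ell_j)$. Since $(a_j,0)\in\Lambda$, the vector $y_j:=\theta\ell_j(n_j,1)$ belongs to $F(p,x)$. Define
\[
y_j^*:=\frac{(\theta\hat v_j,\kappa_j)}{\theta+\kappa_j},\qquad v_j^*:=\frac{(\theta v_j,\kappa_j)}{\theta+\kappa_j}.
\]
Then $\|y_j^*\|=1$, $\ang{y_j^*,y_j}=\|y_j\|$, $\|v_j^*-y_j^*\|\to0$ and $v_j^*\in N_\Lambda(a_j,0)$. Moreover,
\[
\nabla_xg(p,x)^*v_j^*=\frac{\theta\ang{v_j,e_j}+\kappa_j\theta}{\theta+\kappa_j}=0 .
\]
Thus $\cd_NF=0$, and (iii) fails. The last two assertions follow from Lemma~\ref{L2.1}(ii).
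\end{proof}

\begin{remark}\label{R4.3}
\begin{enumerate}
\item The functional $y_j^*$ norms $y_j$ exactly. Hence the theorem also applies to the Clarke condition in the form used in \cite{CK}, where $\ang{y^*,y}=\|y\|$ is required.
\item In Asplund spaces, the hierarchy in \cite{CK} places three more local conditions between the Fr\'echet coderivative condition and subregularity. They use normals to $\gph F_p$, and the subgradients and slopes of the function $\psi_p$ equal to $\|y\|$ on $\gph F_p$ and $+\infty$ elsewhere. For $N=N^F$, the example in the proof violates all three, because $(0,-v_j^*)$ is normal to the graph and $(0,y_j^*-v_j^*)$ is a Fr\'echet subgradient of $\psi_p$. So each of them is necessary for all systems precisely when $\Omega$ is super-regular.
\end{enumerate}
\end{remark}

The next lemma helps to tell the three classes of sets apart.

\begin{lemma}\label{L4.4}
Let $J:\R^n\to\R^m$ be Lipschitz near $0$ with $J(0)=0$. Then $\gph J$ is super-regular if and only if $J$ is strictly differentiable at $0$.
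\end{lemma}

\begin{proof}
Suppose $J-A$ is $\eps$-Lipschitz on $B_\de$, with $A$ linear. Every Fr\'echet normal $(\xi,-\eta)$ to $\gph J$ over a point $w\in B_\de$ satisfies $\|\xi-A^*\eta\|\le\eps\|\eta\|$. Hence, for $w'\in B_\de$,
\[
\ang{\xi,w'-w}-\ang{\eta,J(w')-J(w)}\le2\eps\|\eta\|\|w'-w\|.
\]
This proves the `if' part.

Conversely, if $J$ is differentiable at $w$, all the vectors $(\nabla J(w)^*\eta,-\eta)$ are Fr\'echet normals. Super-regularity thus gives, for each $\eps>0$,
\[
\|J(w')-J(w)-\nabla J(w)(w'-w)\|\le\eps\|w'-w\|
\]
for all such $w$ and all $w'$ near $0$. Letting $w\to0$, we see that every cluster point of $\nabla J(w)$ is the derivative of $J$ at $0$. So $\nabla J(w)\to\nabla J(0)$, and strict differentiability follows from Rademacher's theorem.
\end{proof}

\begin{example}\label{E4.5}
\begin{enumerate}
\item The graph of $(t,x)\mapsto t|x|$ is super-regular by Lemma~\ref{L4.4}. It is not subsmooth, since $(0,1,0)$ is a Clarke normal at $(t,0,0)$ for $t>0$. Over this set the Fr\'echet condition is exact and the Clarke one is not.
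\item For small $t,x$, let $\varphi(t,x):=x\chi(\log|x|/\log|t|)$, where $\chi(r):=\min\{1,(r-1)_+\}$, and $\varphi:=0$ on the axes. Almost everywhere $\nabla\varphi=(0,\chi)+O(1/|\log|t||)$, so $\varphi$ is Lipschitz. We have $\varphi=0$ for $|x|\ge|t|$ and $\varphi=x$ for $|x|\le t^2$. By Lemma~\ref{L4.4}, its graph is not super-regular.

The graph is, however, asymptotically convex. From a square of side $\rho$ in $B_\de$, delete the points within $\eta\rho$ of the axes. On the rest, $\log|t|$ and $\log|x|$ vary by at most $\log(1+1/\eta)$, so the oscillation of $\nabla\varphi$ tends to $0$ with $\de$. Hence $\varphi$ is within $(O(\eta)+o(1))\rho$ of an affine function on the square, and $\eta>0$ is arbitrary. Over this set the slope condition is exact and neither coderivative condition is.
\end{enumerate}
\end{example}

\section{A Dichotomy for Semialgebraic Sets}\label{S5}

Throughout this section, $Z=\R^m$ is Euclidean and $\Omega\ni0$ is a closed semialgebraic set described by polynomials with real algebraic coefficients.

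\subsection{Geometry of Sets That Are Not Super-regular}

We show that any such set can enforce a choice between two values, with a residual comparable to the distance from them. The first step is a quantitative form of Motzkin's theorem that a closed nonconvex set has a point with two projections; related estimates appear in \cite{ALS}. It does not use semialgebraicity.

\begin{lemma}\label{L5.1}
If $\Omega$ is not asymptotically convex, then it is not super-regular, and there is a $c>0$ such that every neighbourhood of $0$ contains distinct $a,b\in\Omega$ with
\begin{equation}\label{chord}
d(z,\Omega)\ge c\min\{\|z-a\|,\|z-b\|\}\qquad\text{for all }z\in[a,b].
\end{equation}
\end{lemma}

\begin{proof}
There is a $\theta\in{]0,\frac12]}$ for which we can find $a_0,b_0\in\Omega$ arbitrarily close to $0$ and $z_0\in[a_0,b_0]$ with $d(z_0,\Omega)\ge\theta\ell$, where $\ell:=\|b_0-a_0\|>0$. Averaging $\|w-a_0\|^2$ and $\|w-b_0\|^2$ with the barycentric weights of $z_0$ gives
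\[
d(w,\Omega)^2\le\|w-z_0\|^2+\ell^2/4\qquad\text{for all }w .
\]
Put $T:=\ell/(4\theta)$ and $\psi(w):=d(w,\Omega)-(1-\theta^2)\|w-z_0\|$. If $\|w-z_0\|=T$, then
\[
\psi(w)\le\ell^2/(8T)+\theta^2T=\tfrac34\theta\ell<\psi(z_0).
\]
So the maximum of $\psi$ over the closed ball of radius $T$ about $z_0$ is attained at an interior point $w$, and $R:=d(w,\Omega)\ge\theta\ell>0$.

Let $a$ be a projection of $w$ onto $\Omega$, and $e:=(w-a)/R$. For small $t>0$, let $b_t$ be a projection of $w+te$. Since $\|w-b_t\|\ge R$ and $\psi(w+te)\le\psi(w)$,
\[
R^2+2t\ang{e,w-b_t}\le\|w+te-b_t\|^2\le(R+(1-\theta^2)t)^2 .
\]
A cluster point $b$ of $b_t$ as $t\downarrow0$ is thus a projection of $w$ with $\ang{e,w-b}\le(1-\theta^2)R$. Hence $\|b-a\|^2\ge2\theta^2R^2$. Both $a$ and $b$ tend to $0$ with $a_0$ and $b_0$.

We have $e\in N^F_\Omega(a)$ and $\ang{e,b-a}=\|b-a\|^2/(2R)\ge\frac\theta2\|b-a\|$, so $\Omega$ is not super-regular. For $z=a+\la(b-a)$ with $\la\in[0,1]$, we have $\|w-z\|^2=R^2-\la(1-\la)\|b-a\|^2$. Therefore
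\[
d(z,\Omega)\ge R-\|w-z\|\ge\frac{\la(1-\la)\|b-a\|^2}{2R}\ge\frac\theta2\la(1-\la)\|b-a\|.
\]
This gives \eqref{chord} with $c=\theta/4$.
\end{proof}

\begin{proposition}\label{P5.2}
The semialgebraic set $\Omega$ is asymptotically convex if and only if it is super-regular.
\end{proposition}

\begin{proof}
One implication is contained in Lemma~\ref{L5.1}. Suppose $\Omega$ is asymptotically convex but not super-regular. The function
\[
\omega(\de):=\sup\Big\{\frac{d((a+b)/2,\Omega)}{\|b-a\|}\ \Big|\ a,b\in\Omega\cap B_{3\de},\ a\ne b\Big\}
\]
is semialgebraic and tends to $0$ as $\de\downarrow0$. Hence $\omega(\de)\le\de^\sigma$ for some $\sigma>0$ and all small $\de$.

Fr\'echet normals are limits of proximal normals at nearby points \cite[Exercise~6.18]{RW}. So there is an $\eps>0$ such that, for every $\de>0$, some $a,b\in\Omega\cap B_\de$, unit vector $v$ and $\rho\in{]0,1]}$ satisfy
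\begin{equation}\label{bad}
d(a+\rho v,\Omega)=\rho,\qquad \ang{v,b-a}>\eps\|b-a\|.
\end{equation}
The supremum of the admissible $\rho$ is a positive semialgebraic function of $\de$. Thus there is a $K$ such that, for all small $\de$, the data in \eqref{bad} can be chosen with $\rho\ge\de^K$.

Fix such data, with $\omega(\de)\le\frac14$. Put $u_0:=b-a$, and let $a+u_{j+1}$ be a projection of $a+u_j/2$ onto $\Omega$. By induction, $a+u_j\in\Omega\cap B_{3\de}$ and
\[
\|u_{j+1}-u_j/2\|\le\omega(\de)\|u_j\|,\qquad \tfrac14\|u_j\|\le\|u_{j+1}\|\le\tfrac34\|u_j\|.
\]
In particular, consecutive unit vectors $u_j/\|u_j\|$ differ by at most $4\omega(\de)$. After $n=O(\log(1/\de))$ steps we have $\|u_n\|\le\eps\rho$. The first relation in \eqref{bad} gives $\|\rho v-u_n\|\ge\rho$, and so
\[
\ang{v,u_n}\le\|u_n\|^2/(2\rho)\le\eps\|u_n\|/2 .
\]
Comparing with the second relation, we get $\eps/2<4n\,\omega(\de)=O(\de^\sigma\log(1/\de))$. This is false for small $\de$.
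\end{proof}

The polynomial bounds are essential: the set in Example~\ref{E4.5}(ii) is definable in the o-minimal structure $\R_{\exp}$.

Below, a \emph{Nash germ} is an analytic semialgebraic function of $t$ near $0\in\R$, defined over the real algebraic numbers.

\begin{lemma}\label{L5.3}
If $\Omega$ is not super-regular, there are an integer $q\ge1$ and $\R^m$-valued Nash germs $a,v$, with $a(0)=0$ and $v(0)\ne0$, such that for small $t>0$ the points $a(t)$ and $a(t)+t^qv(t)$ belong to $\Omega$ and satisfy \eqref{chord} with a fixed $c>0$. For $t\ge0$, the residual $\beta(t,s)$ of the constraints
\begin{equation}\label{bit}
\mathcal B(t,s):\qquad a(t)+sv(t)\in\Omega,\quad 0\le s\le t^q
\end{equation}
satisfies $\beta(t,s)\asymp d(s,\{0,t^q\})$.
\end{lemma}

\begin{proof}
By Proposition~\ref{P5.2}, Lemma~\ref{L5.1} applies, and $c$ can be taken rational. The set of pairs of distinct points of $\Omega$ satisfying \eqref{chord} is semialgebraic and has $(0,0)$ in its closure. Apply the Nash curve selection lemma \cite[Proposition~8.1.13]{BCR} over the field of real algebraic numbers, and extend to $\R$. We obtain a Nash germ $(a(t),b(t))$ that vanishes at $0$ and lies in this set for small $t>0$. Write $b(t)-a(t)=t^qv(t)$ with $v(0)\ne0$.

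The function $\beta(t,\cdot)$ is uniformly Lipschitz and vanishes at $0$ and $t^q$, which gives the upper estimate. The lower estimate follows from \eqref{chord} if $0\le s\le t^q$, and from the two scalar constraints otherwise.
\end{proof}

\subsection{Deciding Uniform Subregularity}

Let $\SR(\Omega)$ be the following problem. The input is a system over $\Omega$ in which $P$ and $X$ are Euclidean spaces, $\bp=0$, and $g$ is a polynomial mapping with real algebraic coefficients and $g(0,0)=0$. The question is whether it is uniformly subregular. The set $\Omega$ is fixed, while the dimensions and the numbers of constraints are part of the input.

\begin{theorem}\label{T5.4}
The problem $\SR(\Omega)$ belongs to $\forall\exists\R$, and the following alternative holds.
\begin{enumerate}
\item If $\Omega$ is super-regular, then $\slo F=\cd_{N^F}F=\sr F$ for every system over $\Omega$ with $X$ Asplund, and $\SR(\Omega)$ is $\forall\R$-complete.
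\item Otherwise, some analytic system over $\Omega$ in two variables and without parameters has $\slo F=0<\sr F$, and $\SR(\Omega)$ is $\Pi_2^p$-hard, even for systems without parameters.
\end{enumerate}
\end{theorem}

\begin{proof}
Uniform subregularity means that, for all small $\eps>0$,
\[
\forall p,x,z\ \exists x':\quad \big[\,\|(p,x)\|<\eps,\ z\in\Lambda\,\big]\ \Rightarrow\ \big[\,g(p,x')\in\Lambda,\ \eps\|x'-x\|\le\|g(p,x)-z\|\,\big].
\]
So $\SR(\Omega)\in\forall\exists\R$ by Lemma~\ref{L2.2}(iv).

\medskip
(i) The equalities follow from Theorems~\ref{T3.1} and~\ref{T4.2} and Proposition~\ref{P5.2}.

Lemma~\ref{L2.1}(ii) and Proposition~\ref{P4.1} are valid for any norm on $Y$. Using the Euclidean norm, we see that $F$ is uniformly subregular if and only if, for all small $\eps>0$, the conditions
\begin{gather*}
\|(p,x)\|<\eps,\quad g(p,x)\notin\Lambda,\quad z\in\Lambda,\quad v\in N^F_\Lambda(z),\\
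y=g(p,x)-z,\quad r=\|y\|<\eps,\quad \|rv-y\|<\eps r
\end{gather*}
imply $\|\nabla_xg(p,x)^*v\|\ge\eps$. The sets $\Omega$ and $\gph N^F_\Omega$ have fixed quantifier-free descriptions, and $N^F_\Lambda$ is a product. So this is a universal formula of polynomial length, and $\SR(\Omega)\in\forall\R$.

For hardness, take a polynomial as in Lemma~\ref{L2.2}(ii) and homogenize it to a form $h$ of degree $10$. It is nonpositive if and only if $h$ is. In that case the system $h(x)\le0$ is trivially subregular. If instead $h(u)>0$, the residual at $tu$ is $t^{10}h(u)$, while the distance to the closed cone $\{h\le0\}$ is a positive multiple of $t$. Then the system is not subregular.

\medskip
(ii) Let $a$, $v$ and $q$ be as in Lemma~\ref{L5.3}.

\emph{Step 1: failure of the slope condition.} Consider, near the origin, the system
\[
a(t^2)+sv(t^2)\in\Omega,\qquad \theta s=0
\]
in the variables $(t,s)$, and denote its residual by $f$. Its solution set is $\{s=0\}$, so it is subregular. Fix $\theta>0$ with $4\theta<c\|v(0)\|$. For small $t>0$ and $\ell:=t^{2q}$, we have $f(t,\ell/2)\ge2\theta\ell$ by \eqref{chord}, while $f(t,\ell)=\theta\ell$ and $f(t,2\ell)\ge2\theta\ell$. So $f(t,\cdot)$ has a local minimizer $s_t\in{]\ell/2,2\ell[}$ with positive value. Near $(t,s_t)$, the function $f$ is Lipschitz in its first argument with constant $O(t)$. Hence $|\nabla f|(t,s_t)=O(t)$, and $\slo F=0$.

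\emph{Step 2: a system for each quantified Boolean formula.} Let $\forall\xi\,\exists\zeta\,\Phi(\xi,\zeta)$ be as in Lemma~\ref{L2.2}(i). We represent $\xi$ at the scale $t^q$ and $\zeta$ at the scale $t^{2q}$, so that a correction of size $O(t^{2q})$ can change $\zeta$ but not $\xi$. The variables are $x=(t,s,u)\in\R\times\R^n\times\R^{n'}$. Assign polynomials to the literals by
\[
[\xi_i]:=t^qs_i,\qquad[\neg\xi_i]:=t^q(t^q-s_i),\qquad[\zeta_j]:=u_j,\qquad[\neg\zeta_j]:=t^{2q}-u_j .
\]
The system is
\begin{equation}\label{sys}
\begin{gathered}
t\ge0,\qquad \mathcal B(t,s_i)\quad(i\le n),\qquad \mathcal B(t^2,u_j)\quad(j\le n'),\\
\sum_{L\in\Gamma}[L]\ge t^{2q}\quad\text{for every clause $\Gamma$ of $\Phi$}.
\end{gathered}
\end{equation}
Its residual, again denoted by $f$, is Lipschitz near $0$. For $t\ge0$ and Boolean vectors $\xi,\zeta$, write $x(t,\xi,\zeta):=(t,t^q\xi,t^{2q}\zeta)$. By Lemma~\ref{L5.3}, these are exactly the points near $0$ that satisfy the first line of \eqref{sys}, and
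\begin{equation}\label{val}
f(x(t,\xi,\zeta))=\begin{cases}0&\text{if $\Phi(\xi,\zeta)$ is true},\\ t^{2q}&\text{otherwise}.\end{cases}
\end{equation}

\emph{Step 3: if the sentence is true, \eqref{sys} is subregular.} Let $x$ be near $0$ and $r:=f(x)$. Replacing $t$ by $t_+$ moves $x$ by at most $r$ and leaves a residual $O(r)$. By Lemma~\ref{L5.3}, a further move of size $O(r)$ leads to a point $x(t_+,\xi,\zeta)$, whose residual is again $O(r)$. If $\Phi(\xi,\zeta)$ is true, this point is a solution. Otherwise $t_+^{2q}=O(r)$ by \eqref{val}. Choose $\zeta'$ with $\Phi(\xi,\zeta')$ true. Then $x(t_+,\xi,\zeta')$ is a solution within distance $O(r)$ of $x$. All the constants are independent of $x$.

\emph{Step 4: if the sentence is false, \eqref{sys} is not subregular.} Choose $\xi$ such that $\Phi(\xi,\cdot)$ is unsatisfiable. The point $x(t,\xi,0)$ has residual $t^{2q}$. Subregularity would give solutions $x(t',\xi',\zeta')$ within distance $O(t^{2q})$ of it as $t\downarrow0$. Then $t'/t\to1$ and $(t'/t)^q\xi'-\xi=O(t^q)$. So $t'>0$ and $\xi'=\xi$ for small $t$, which contradicts \eqref{val}.

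\emph{Step 5: polynomial data.} The only nonpolynomial data in \eqref{sys} are the $4m$ components of $a(t)$, $v(t)$, $a(t^2)$ and $v(t^2)$. We remove them by a classical device for algebraic power series; cf.\ \cite{Fur}.

Let $y(t)$ be one of these germs. Let $Q(t,y)$ be a nonzero polynomial with real algebraic coefficients, of least degree in $y$, such that $Q(t,y(t))\equiv0$. Then $\partial_yQ(t,y(t))$ has a finite order $e$ at $t=0$. Write $y(t)=y_0(t)+t^ew(t)$, where $y_0$ is the Taylor polynomial of degree $e$, so that $w(0)=0$. Expanding about $y(t)$ gives
\[
Q(t,y_0(t)+t^ew)=t^e\,\partial_yQ(t,y(t))\,(w-w(t))+t^{2e}(w-w(t))^2H(t,w)
\]
with $H$ analytic. Hence $\widetilde Q(t,w):=t^{-2e}Q(t,y_0(t)+t^ew)$ is a polynomial, and $|\widetilde Q(t,w)|\asymp|w-w(t)|$.

For each germ, introduce a new variable $w$, replace $y(t)$ by $y_0(t)+t^ew$, and add the equation $\widetilde Q(t,w)=0$. The result is a polynomial system over $\Omega$. With $\mathbf w\in\R^{4m}$ collecting the new variables, its residual satisfies
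\[
\tilde f(x,\mathbf w)\asymp f(x)+\|\mathbf w-\mathbf w(t)\|.
\]
The map $(x,\mathbf w)\mapsto(x,\mathbf w-\mathbf w(t))$ is a local diffeomorphism, so the new system is subregular if and only if \eqref{sys} is. The integer $q$ and the polynomials $y_0$ and $\widetilde Q$ depend only on $\Omega$. Thus the system can be written down from $\Phi$ in polynomial time.
\end{proof}

A \emph{universal condition} is a polynomial-time algorithm that assigns a universal formula $\Psi(\eps)$ to each instance of $\SR(\Omega)$. The instance \emph{satisfies} the condition if $\Psi(\eps)$ holds for all small $\eps>0$. Such a formula may quantify over polynomially many points, directions and multipliers, and may use derivatives of any fixed order. Both coderivative conditions are of this kind. When $\Omega$ is a union of polyhedra, so are the first- and second-order sufficient conditions of \cite{GK}.

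\begin{corollary}\label{C5.5}
Assume $\mathrm{NP}\not\subset\forall\R$. The following are equivalent:
\begin{enumerate}
\item some universal condition characterizes uniform subregularity of polynomial systems over $\Omega$;
\item the condition $\cd_{N^F}F>0$ does so;
\item $\Omega$ is super-regular.
\end{enumerate}
\end{corollary}

\begin{proof}
The proof of Theorem~\ref{T5.4}(i) gives (iii) $\Rightarrow$ (ii) $\Rightarrow$ (i). Under (i), $\SR(\Omega)\in\forall\R$ by Lemma~\ref{L2.2}(iv). If (iii) failed, Theorem~\ref{T5.4}(ii) would give $\mathrm{NP}\subset\Pi_2^p\subset\forall\R$.
\end{proof}

\begin{remark}
\begin{enumerate}
\item The assumption $\mathrm{NP}\not\subset\forall\R$ is unproved, and is used only in Corollary~\ref{C5.5}. Its failure would mean that every unsatisfiable Boolean formula has a polynomial-size certificate consisting of real numbers.
\item A closed cone is asymptotically convex only if it is convex. So Theorem~\ref{T5.4}(ii) covers all nonconvex semialgebraic cones, including those describing complementarity, vanishing, sparsity and rank constraints. It also covers $\{(x,y)\mid y(y-x^2)=0\}$, which is Clarke regular at each of its points.
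\item In case (ii) we do not determine the exact position of $\SR(\Omega)$ between $\Pi_2^p$ and $\forall\exists\R$.
\end{enumerate}
\end{remark}

\section{Generalized Equations and Implicit Multifunctions}\label{S6}

\subsection{Generalized Equations}

Mappings of the form $g+G$ are singled out in \cite{CK} as important for applications, but are not studied there. Let $U$ and $V$ be Banach spaces, and let $G:U\rightrightarrows V$ have closed graph with $0\in G(0)$. A \emph{generalized equation over $G$} is a mapping
\[
F(p,u,w)=g(p,u,w)+G(u)\times\{0\}\subset V\times W',\qquad (u,w)\in U\times W,
\]
where $W$ and $W'$ are Banach spaces and $g$ is smooth. Thus additional variables and equations are allowed.

\begin{proposition}\label{P6.1}
Let $N$ be $N^F$ or $N^C$. If $\gph G$ is $N$-regular, then $\cd_NF\ge\sr F$ for every generalized equation over $G$. Otherwise one of them has $\cd_NF=0<\sr F$.
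\end{proposition}

\begin{proof}
The first assertion follows from Proposition~\ref{P4.1}. For the second, take the data from the proof of Theorem~\ref{T4.2} for $\Omega:=\gph G$. For $p=1/j$ and $(u,w)\in U\times\R$, put
\[
F(p,u,w):=\big\{\big((u,z)-b_j-we_j,\,-\theta w\big)\mid z\in G(u)\big\},
\]
and replace $b_j$ and $e_j$ by $0$ for $p=0$. Up to the order of the components, this is a generalized equation over $G$. Denote $U$-components by primes. The point $(b_j',0)$ is a solution, and every $y\in F(p,u,w)$ satisfies $\theta|w|\le\|y\|$ and $\|u-b_j'\|\le\|y\|+\|e_j\||w|$. Hence $\sr F>0$.

On the other hand, $(a_j',\ell_j)$ is not a solution, and $-y_j\in F(p,a_j',\ell_j)$. Since $v_j\in N_{\gph G}(a_j)$ and $\ang{v_j,e_j}+\kappa_j=0$, formula \eqref{sum} gives $0\in D_N^*F_p((a_j',\ell_j),-y_j)(-v_j^*)$. Thus $\cd_NF=0$.
\end{proof}

\begin{corollary}\label{C6.2}
Let $G:\R^m\rightrightarrows\R^m$ be maximal monotone with $0\in G(0)$. The Fr\'echet coderivative condition characterizes uniform subregularity of all finite-dimensional generalized equations over $G$ if and only if the resolvent $J:=(I+G)^{-1}$ is strictly differentiable at $0$.
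\end{corollary}

\begin{proof}
The resolvent is nonexpansive, and the linear isomorphism $(w,u)\mapsto(u,w-u)$ maps $\gph J$ onto $\gph G$. Apply Lemma~\ref{L4.4}, Proposition~\ref{P6.1} and Lemma~\ref{L2.1}(ii).
\end{proof}

\begin{remark}
For the normal cone mapping of a closed convex set $K$ at $(\bar u,\bar v)\in\gph N_K$, the condition is strict differentiability of the projection onto $K$ at $\bar u+\bar v$. For the nonnegative orthant and the semidefinite cone, this means strict complementarity. So for variational inequalities over these cones, strict complementarity is precisely what makes the coderivative condition exact for all data.
\end{remark}

\subsection{Implicit Multifunctions}

The mapping $S$ has the \emph{Aubin property} if, for some $L>0$, we have $d(x,S(p))\le L\,d(p,p')$ for all $p,p'$ near $\bp$ and all $x\in S(p')$ near $0$. When $g$ is Lipschitz in $p$, uniformly in $x$, this follows from uniform subregularity; see \cite[Section~5.3]{CK}. For polynomial inequalities, uniform subregularity is characterized by a universal condition. The next theorem shows that the weaker Aubin property is not, unless $\forall\R=\forall\exists\R$.

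\begin{theorem}\label{T6.4}
Given an integer polynomial mapping $g$ with $g(0,0)=0$, deciding whether $S(p)=\{x\mid g(p,x)\le0\}$ has the Aubin property at $(0,0)$ is $\forall\exists\R$-complete, even when $p$ is a scalar.
\end{theorem}

\begin{proof}
Membership follows from Lemma~\ref{L2.2}(iv), with $L=1/\eps$ and neighbourhoods of radius $\eps$.

Take a sentence as in Lemma~\ref{L2.2}(iii). Replacing $\wedge$ and $\vee$ by $\min$ and $\max$, write $\Phi(a,b)$ as $M(a,b)>0$, where $M$ is continuous. Let $z$ be the vector consisting of $b$ and the values of all subexpressions of $M$, and let $z_*$ be the component that holds $M(a,b)$. Sums and products are described by quadratic equations. The relation $y=\max\{y_1,y_2\}$ is described by $y\ge y_1$, $y\ge y_2$ and $(y-y_1)(y-y_2)\le0$, and similarly for $\min$. So the compact set $T$ of all pairs $(a,z)$ arising from points $a,b$ of the cubes is given by inequalities $h_\nu(a,z)\le0$ of degree at most $2$. These inequalities, and an integer $R$ bounding all $|z_j|$ on $T$, can be computed in polynomial time.

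For $p\in\R$ and $x=(t,\xi,\zeta)$, consider the system
\[
t\ge0,\qquad|\xi_i|\le t,\qquad|\zeta_j|\le Rtp^2,\qquad \zeta_*\ge t^2p^2,\qquad t^2p^4\,h_\nu\Big(\frac\xi t,\frac\zeta{tp^2}\Big)\le0 .
\]
The last expressions are polynomials. When $tp=0$, they vanish as soon as the other constraints hold. Therefore
\begin{align*}
S(0)&=\{(t,ta,0)\mid t\ge0,\ a\in[-1,1]^n\},\\
S(p)&=\{0\}\cup\{(t,ta,tp^2z)\mid t>0,\ (a,z)\in T,\ z_*\ge t\},\qquad p\ne0 .
\end{align*}

Suppose the sentence is true. Then $\gamma:=\min_a\max_bM(a,b)>0$. For any $p'$, including $p'=0$, every $x\in S(p')$ with $t\le\gamma$ can be written as $(t,ta,tp'^2z)$ with $(a,z)\in T$ and $z_*\ge t$. The point $(t,ta,tp^2z)$ belongs to $S(p)$ and is at distance $t\|z\|\,|p^2-p'^2|$ from $x$. So $S$ has the Aubin property.

Suppose the sentence is false, and choose $a$ with $M(a,\cdot)\le0$ on the cube. For small $t>0$, the Aubin property would give points of $S(p)$ converging to $(t,ta,0)\in S(0)$ as $p\downarrow0$. By compactness of $T$, there would be an $(a,z)\in T$ with $z_*\ge t>0$, a contradiction.
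\end{proof}

\begin{remark}
The idea of shrinking the existential variables until they no longer affect distances is borrowed from the work of Jungeblut, Kleist and Miltzow on the Hausdorff distance \cite{JKM}. A related separation of scales underlies \eqref{sys}. There the additional difficulty is that a linear error bound must hold at all points near the origin, which is what Lemma~\ref{L5.3} provides.
\end{remark}

\end{document}
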